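\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\sA}{\mathsf A}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cn}[1]{\lVert #1\rVert_{\mathrm{coef}}}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
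\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\title{Adversarial Crowdsourcing with Polylogarithmic Batches\\ via Higher Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adversarial crowdsourcing, each of $n$ workers rates a small batch of $m$ items. An unknown $\alpha$-fraction of the workers are reliable, and the rest collude. A manager, who can rate only a few items herself, wants to select the best items. Steinhardt, Valiant and Charikar (2016) solved this task with batches of size $O(\alpha^{-3})$ when $n=m$, and asked whether much smaller batches suffice when $n\gg m$. For binary labels, Meister and Valiant (2018) reached batches of size $O(\log(1/\alpha))$, but with $m^{\Theta(\log(1/\alpha))}$ workers.

We give a non-adaptive scheme with batches of size $\mathrm{polylog}(1/\alpha)$, independent of $m$, that uses $m\cdot\poly(1/\alpha)$ workers and runs in time $m\log m\cdot\poly(1/\alpha)$. All costs are polynomial in the accuracy parameters, and reliable workers may use different rating scales. For binary labels, a variant attains exactly the smallest possible batch size, with the factor $\poly(1/\alpha)$ replaced by $\alpha^{-O(\log\log(1/\alpha))}$.

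We build on an idea of Diakonikolas, Kane, Karmalkar, Liu and Pittas (2025) for batch regression: list-decode from higher moments of the batches, and alternate between growing the list and pruning it. We use moments of super-constant degree on sets of items so small that their cost is polynomial. We then combine the local lists by a pruning rule whose loss is additive.
\end{abstract}

\section{Introduction}

Peer grading, product reviews and dataset labeling all collect judgments from many people, each of whom looks at only a few items. Recruiting more contributors is often easier than getting more work from each one. At the same time, most contributors may be careless or may act together to mislead. Steinhardt, Valiant and Charikar \cite{SVC16} proposed the following model for this situation.

\begin{definition}[Adversarial Crowdsourcing]\label{def:model}
There are $m$ items with unknown qualities $q\in[0,1]^m$, and $n$ workers. An unknown set of at least $\alpha n$ workers, fixed in advance, is \emph{reliable}. The manager assigns a batch of distinct items to each worker, all at once. The largest batch size is the \emph{load}. A reliable worker $i$ gives item $j$ a rating in $[0,1]$ with mean $a_{ij}$, and these ratings are independent. The other workers see the entire assignment and all reliable ratings, and then choose arbitrary ratings in $[0,1]$.

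Afterwards the manager rates a few items, obtaining independent values in $[0,1]$ with means $q_j$. She outputs a set $T$ of $\beta m$ items, where $\beta m$ is a given integer. The \emph{error} of $T$ is $\frac1{\beta m}(\sum_{j\in T^*}q_j-\sum_{j\in T}q_j)$, where $T^*$ is a set of $\beta m$ items of highest quality.
\end{definition}

For $n=m$, \cite{SVC16} achieve error $\eps$ with load $O(1/(\alpha^3\beta\eps^4))$, while the manager rates $O(\log(1/\alpha\beta\eps)/(\beta\eps^2))$ items. Neither quantity grows with $m$. In this regime a load of $\Omega(1/\alpha)$ is unavoidable, since otherwise most items meet no reliable worker. That obstacle disappears when $n\gg m$, and \cite[Section 6]{SVC16} asked whether one can then ``get by with much less work per rater''.

Meister and Valiant \cite{MV18} gave a partial answer. They consider binary labels, which reliable workers report with error probability at most $p<1/2$. They show that load $r$ suffices if $\alpha>(2-2p)^{-r}$, and that otherwise the ratings may carry no information. However, they need workers for every $r$-subset of the items, that is, $m^{\Theta(\log(1/\alpha))}$ workers.

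There is a natural computational obstacle to doing better with the uniformly random batches used in both papers. Let each worker add to her noisy answers a random word of a binary linear code with $1/\alpha$ words. Those who draw the zero word are reliable. If the load is $k$, the code can be chosen so that any $s=\Omega(\log(1/\alpha)/\log k)$ answers of a worker are uniform. This is a planted constraint satisfaction problem for which statistical algorithms need $m^{\Omega(s)}$ constraints \cite{FPV15}. The manager, however, is free to design the batches. This leads to the following question.

\begin{center}
\emph{Can the load be polylogarithmic in $1/\alpha$, with polynomially many workers\\ and polynomial running time?}
\end{center}

We show that it can. Moreover, the number of workers is linear in $m$ and the running time is nearly linear in $m$.

\subsection{Our Results}

Reliable workers may be harsh or lenient in different ways. We use the monotonicity condition of \cite{SVC16}, except that we require nothing of items with equal quality.

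\begin{assumption}\label{ass:mono}
There are $L\ge1$ and $\eps_0\ge0$ such that $q_j-q_{j'}\le L(a_{ij}-a_{ij'})+\eps_0$ for every reliable worker $i$ and all items with $q_j>q_{j'}$.
\end{assumption}

Unbiased workers satisfy this with $L=1$ and $\eps_0=0$. The model of \cite{MV18} satisfies it with $L=1/(1-2p)$ and $\eps_0=0$.

\begin{theorem}[Main Result]\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds. Let $\alpha,\beta,\eps\in(0,1/2]$, and put
\[
\ell=\ln\frac{L}{\alpha\beta\eps},\qquad K=\frac{CL^3\ell^7}{\beta^6\eps^9}.
\]
Suppose that Assumption~\ref{ass:mono} holds with $\eps_0\le c\beta^2\eps^3/\ell^2$, that $m\ge K$, and that $n\ge m\,(L/\alpha\beta\eps)^C$. There is an algorithm that, given $\alpha,\beta,\eps,L$, has load at most $K$, asks the manager for $O(\ell/(\beta\eps^2))$ ratings, runs in expected time $m\log m\cdot(L/\alpha\beta\eps)^{O(1)}$, and with probability at least $0.9$ outputs a set of error at most $\eps$.
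\end{theorem}

As a function of $\alpha$, the load falls from $\alpha^{-3}$ to $\mathrm{polylog}(1/\alpha)$, and the manager does the same amount of work as in \cite{SVC16}. This is optimal up to the exponents. The impossibility argument of \cite{MV18} masks one worker at a time, so load $\Omega(\log(1/\alpha))$ is needed under any assignment. Also, $\Omega(m/(\alpha K))$ workers are needed for most items to meet a reliable one.

For binary labels we obtain a smaller load, and we can also reach the threshold of \cite{MV18}.

\begin{theorem}[Binary Labels]\label{thm:binary}
Let $\alpha,\delta\in(0,1/2]$. Suppose the items have labels $x^*\in\{\pm1\}^m$, reliable workers err independently with probability at most $p<1/2$ on each item, and the manager can verify labels exactly. Put $\gamma=1-2p$ and $\ell=\ln(1/\alpha\gamma\delta)$. With probability at least $0.9$, one can recover all but $\delta m$ labels using $mF$ workers and expected time $Fm\log m$, with either of the following guarantees.
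\begin{enumerate}[label=(\alph*)]
\item For $m\ge(\ell/\gamma\delta)^{C}$: load $O(\ell^4/(\gamma\delta)^3)$, $O(\ell/\delta)$ verified labels, and $F=(1/\alpha\gamma\delta)^{O(1)}$.
\item For any integer $r\ge1$ with $\alpha(2-2p)^r\ge1+\kappa$, where $\kappa\in(0,1]$, and $m\ge(r/\delta)^C$: load $r$, $O(r\log(r/\delta)/\delta)$ verified labels, and $F=(r/\delta)^{O(r)}/\kappa^2$.
\end{enumerate}
\end{theorem}

For comparison with (b), the algorithm of \cite{MV18} uses $\tilde\Theta(m^r)$ workers and $\tilde O(4^r/\delta)$ verified labels.

Our results have three limitations. First, we design the assignment, so they do not apply to data already collected on random batches. Second, we have not optimized the polynomials, and our load depends on $\beta$ and $\eps$ more steeply than that of \cite{SVC16}. Third, we need the slack $\eps_0$ to be small, whereas \cite{SVC16} simply add it to the error.

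\subsection{Technical Overview}

\paragraph{Prior Techniques}
The algorithm of \cite{SVC16} rests on a second-moment bound. To control an $\alpha$-fraction of the workers by second moments, one needs batches of size $\poly(1/\alpha)$. Diakonikolas, Kane, Karmalkar, Liu and Pittas \cite{DKKLP25} overcame the same difficulty in list-decodable regression. They certify the $2t$-th moments of a batch average by a Marcinkiewicz--Zygmund inequality, which lowers the batch size to $\poly(t)\,\alpha^{-O(1/t)}$. They then alternate between expanding a list of candidates and pruning it by comparing candidates on batches. In dimension $d$ their method costs $d^{\Theta(t)}$. Polylogarithmic batches need super-constant $t$, so a direct application to our problem would not run in polynomial time.

\paragraph{Higher Moments on Small Panels}
In crowdsourcing the manager controls the dimension. She can ask many workers to rate the same small set of $d$ items, which we call a \emph{panel}. To decode a panel to accuracy $\zeta$, we take
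\[
t\approx\frac{\log(1/\alpha)}{\log(1/\zeta)},\qquad d\approx \frac{t}{\zeta^3}.
\]
There are only $(d/t)^{O(t)}=\poly(1/\alpha\zeta)$ monomials of degree $O(t)$ in $d$ variables. The usual Sum-of-Squares (SoS) relaxation would still be too large, because it also has a variable for every worker. We instead give each worker a separate small relaxation, and require one common pseudo-expectation to dominate all of them.

\paragraph{Pruning with Additive Loss}
Each panel yields a list of candidate labelings. We combine these along a binary tree, taking the product of two lists and pruning it back. About $\log(1/\alpha)$ levels are needed, so we cannot lose a constant factor in accuracy at each level. Our rule uses a random panel inside the current node. Each entry of that panel's list keeps the product candidate closest to it. The loss is then additive.

The adversary sees the assignment, and could plant candidates that look good on exactly this panel. We therefore assign polynomially many panels to each node, and choose one only after all ratings are in. No short list can mislead a large fraction of them.

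\paragraph{Removing the Dependence on $m$}
A tree on all the items would put powers of $\log m$ in the load. We stop once the sets are polynomially larger than the lists. If these sets are the neighborhoods of an expander, a truncated singular value decomposition extends their lists to all the items.

\paragraph{From Qualities to Labels}
The pruning rule needs a single target that the reliable workers agree on. We obtain one by thresholding the qualities at a value that has few items near it. Two such thresholds, one on each side of the cutoff of $T^*$, determine a good set.

\subsection{Related Work}

\paragraph{List-Decodable and Semi-Verified Learning}
Charikar, Steinhardt and Valiant \cite{CSV17} developed the general theory of learning from a minority of good data with a few trusted samples. Zeng and Shen \cite{ZS21} study PAC learning from a crowd in this setting. Higher moments were used for robust estimation and clustering in \cite{HL18,KSS18}, and batches were used for list-decodable regression in \cite{DJKS23,DKKLP25}. The counting argument in Lemma~\ref{lem:mz} is the one from \cite{DKKLP25}. Minimizing the norm of the weights, to force mass onto the good data, comes from \cite{KKK19,RY20}.

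\paragraph{Decoding from Local Lists}
Once the panels are decoded, our task resembles approximate list decoding of direct product codes \cite{IJKW10,DHKLT19}. In that setting the adversary also chooses which local views are correct. We rely on the reliable set being fixed beforehand. Extending partial solutions and pruning them goes back at least to \cite{GL89}. Our last step is related to threshold-rank arguments \cite{BRS11} and to the decoder of Srivastava and Tulsiani \cite{ST25}, which combines local lists on an expander by enumerating over a regularity decomposition. We avoid enumeration, since we need time polynomial in the list size.

\paragraph{Organization}
Section~\ref{sec:prelims} collects notation and standard facts. Sections~\ref{sec:panel}--\ref{sec:lift} give the three parts of the algorithm, and Section~\ref{sec:together} proves Theorem~\ref{thm:main}. The appendix proves three auxiliary lemmas and Theorem~\ref{thm:binary}.

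\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
We write $\avg_V f$ for the average of $f$ over a finite set $V$. Inner products are normalized: for $u,v\in\R^V$, we set $\ip{u,v}=\avg_V(uv)$ and $\|u\|^2=\ip{u,u}$. The fraction of coordinates in $V$ on which $x$ and $x'$ differ is $\dist_V(x,x')$. For a polynomial $f$, the sum of the absolute values of its coefficients is $\cn{f}$. We set $\sign(0)=1$. The Hoeffding, Chernoff and Bernstein bounds remain valid for sampling without replacement \cite{Hoe63}, and we use them in that form.

\paragraph{Sum-of-Squares Preliminaries}
We need an unnormalized version of a pseudo-expectation.

\begin{definition}[Pseudo-Measure]
A \emph{pseudo-measure} of degree $4t$ is a linear functional $\nu$ on polynomials of degree at most $4t$ such that $\nu(f^2)\ge0$ whenever $\deg f\le2t$. It \emph{satisfies} $g=0$ if $\nu(gf)=0$, and satisfies $g\ge0$ if $\nu(gf^2)\ge0$, for all $f$ for which these expressions are defined. It is a \emph{pseudo-expectation} if $\nu(1)=1$.
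\end{definition}

Suppose $\nu$ satisfies $x_j^2=1$ for all $j$. Applying it to $(1\pm h)^2$ shows that $|\nu(h)|\le\nu(1)$ for each monomial $h$ in $x$ of degree at most $2t$. Hence
\begin{equation}\label{eq:coef}
|\nu(f)|\le\nu(1)\cn{f}\qquad\text{for all polynomials $f(x)$ of degree at most $2t$.}
\end{equation}
For $\zeta>0$, the univariate polynomial $\zeta-s+\zeta^{1-2t}s^{2t}$ is nonnegative, so it is a sum of squares. Hence every pseudo-measure obeys
\begin{equation}\label{eq:young}
\nu(f)\le\zeta\,\nu(1)+\zeta^{1-2t}\,\nu(f^{2t})\qquad\text{for all $f$ of degree at most $2$.}
\end{equation}
As is customary, we count arithmetic operations and treat semidefinite programs as solved exactly. The variables of our program are bounded, and its analysis tolerates exponentially small errors.

\paragraph{Spectral Preliminaries}
For a regular graph on $[m]$, let $G_g$ be the neighborhood of vertex $g$, and let $(\sA f)(g)=\avg_{G_g}f$. The graph is a \emph{$\lambda$-expander} if $\|\sA f-\avg_{[m]}f\|\le\lambda\|f\|$ for all $f\in\R^m$.

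\begin{fact}[\cite{CGJ18,MW90}]\label{fact:graph}
There is an absolute constant $C_0\ge1$ such that, for even $D$ with $C_0\le D\le m^{1/3}$, a uniformly random simple $D$-regular graph on $[m]$ is a $(C_0/\sqrt D)$-expander with probability at least $1-1/m$. It can be sampled in expected time $m\poly(D)$.
\end{fact}

\begin{fact}[\cite{MM15}]\label{fact:svd}
Let $M$ be a matrix with at most $Z$ rows, columns and nonzero entries, and with singular values $\sigma_1\ge\sigma_2\ge\cdots$. In time $Z\log Z\cdot\poly(R)$ one can compute an orthonormal basis of a subspace of dimension at most $R$ whose orthogonal projection $\Pi$ satisfies $\|M(I-\Pi)\|_{\mathrm{op}}\le2\sigma_{R+1}$ with probability at least $0.99$.
\end{fact}

\section{Moment-Based Algorithm for Adversarial Crowdsourcing}

Until Section~\ref{sec:together}, the goal is to find a short list containing a good approximation to a fixed vector $x^*\in\{\pm1\}^m$. When a set of items $V$ carries a nonempty list $\cL_V\subseteq\{\pm1\}^V$, we write
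\[
\err(V)=\min_{x\in\cL_V}\dist_V(x,x^*).
\]
Given a parameter $k$, a \emph{panel} is a set of at least $k$ and fewer than $2k$ items.

\subsection{Single Panel: List Decoding via Higher Moments}\label{sec:panel}

In this subsection we assume that reliable ratings lean toward $x^*$.

\begin{assumption}\label{ass:sign}
Let $\alpha,\gamma\in(0,1]$, $\eta\in(0,1/100]$ and $\zeta=\gamma\eta$. Ratings lie in $[-1,1]$, and at least $\alpha n$ workers are reliable. There is a set $W$ of at most $\eta m$ items such that the mean ratings of every reliable worker $i$ satisfy $x^*_ja_{ij}\ge\gamma$ for $j\notin W$, and $x^*_ja_{ij}\ge-\zeta$ for $j\in W$.
\end{assumption}

Let $t$ be the least integer with $\zeta^t\le\alpha/3$, and put
\begin{equation}\label{eq:params}
k=t\lceil25\zeta^{-3}\rceil,\qquad A=\lceil\zeta^{-18t}\rceil,\qquad N=\lceil2A/\alpha\rceil.
\end{equation}
Since $\zeta\le1/100$, these satisfy
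\begin{equation}\label{eq:sizes}
2k/t\le\zeta^{-4},\qquad k\le N\le3A/\alpha\le\zeta^{-20t}\le(3/\alpha\zeta)^{20}.
\end{equation}

\begin{proposition}[Panel Decoding]\label{prop:panel}
Under Assumption~\ref{ass:sign}, fix a panel $P$ and let a uniformly random set of $N$ workers rate all its items. From their ratings one can compute, in time $\poly(1/\alpha\zeta)$, a list $\cL_P$ of size at most $N$ with
\[
\E[\err(P)]\le12\eta+4\,|W\cap P|/|P|.
\]
\end{proposition}

The proof uses the following bound on the moments of a batch average. It is proved in Appendix~\ref{app:mz}.

\begin{lemma}[Empirical Marcinkiewicz--Zygmund Inequality]\label{lem:mz}
Let $k\le d<2k$. Let $\xi_1,\dots,\xi_A\in[-2,2]^d$ be random vectors whose entries are all independent and have mean zero. With probability at least $1-\zeta$, the polynomial $\Phi(z)=\sum_{i=1}^A\ip{\xi_i,z}^{2t}$ satisfies $\cn{\Phi}\le A\zeta^{3t}$.
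\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:panel}]
Let $d=|P|$, restrict all vectors to $P$, and let $y_1,\dots,y_N\in[-1,1]^d$ be the ratings. We search for a pseudo-expectation $\mu$ in variables $x\in\R^d$, and pseudo-measures $\nu_1,\dots,\nu_N$ in variables $(x,c)\in\R^{2d}$, all of degree $4t$. Here $x$ stands for the labels, and $c$ for a worker's mean ratings. Writing $p_i=\nu_i(1)$, we minimize $\sum_ip_i^2$ subject to the following constraints.
\begin{enumerate}[label=(P\arabic*)]
\item $\mu$ satisfies $x_j^2=1$, and each $\nu_i$ satisfies $x_j^2=1$, $c_j^2\le1$ and $c_jx_j\ge-\zeta$, for all $j$.
\item $\nu_i(f^2)\le\mu(f^2)$ for every $i$ and every polynomial $f(x)$ of degree at most $t$.
\item $\sum_ip_i=A$.
\item $\sum_i\nu_i(\ip{y_i-c,x}^{2t})\le A\zeta^{3t}$.
\item The polynomial $\Psi(z)=\sum_i\nu_i(\ip{y_i-c,z}^{2t})$ satisfies $\cn{\Psi}\le A\zeta^{3t}$.
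\end{enumerate}
We output $\cL_P=\{\sign(\nu_i(x)):i\in[N]\}$, or one arbitrary vector if the program is infeasible. Each functional has at most $\binom{2d+4t}{4t}\le(ed/t)^{4t}=\zeta^{-O(t)}$ coordinates. Constraint (P2) says that a difference of moment matrices is positive semidefinite. So this is a semidefinite program of size $\poly(1/\alpha\zeta)$. Taking $f=1$ in (P2) gives $p_i\le1$.

\emph{Feasibility.} The expected number of reliable workers among the $N$ is at least $2A$. There are at least $A$ of them, except with probability $e^{-A/4}\le\eta$. Let $\cC$ consist of the first $A$, and put $\xi_i=y_i-a_i$ for $i\in\cC$. The conclusion of Lemma~\ref{lem:mz} holds for these vectors, except with probability $\zeta\le\eta$. Assume both events from now on. We get a feasible solution by letting $\mu$ be evaluation at $x^*$, letting $\nu_i$ be evaluation at $(x^*,a_i)$ for $i\in\cC$, and letting $\nu_i=0$ otherwise.

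\emph{Mass on reliable workers.} Consider an optimal solution and let $S=\sum_{i\in\cC}p_i$. Moving toward the feasible solution above cannot decrease the objective. Therefore
\[
S\ge\sum_ip_i^2\ge A^2/N\ge A\alpha/3\ge A\zeta^t.
\]

\emph{Accuracy.} For $i\in\cC$ we have the identity
\begin{equation}\label{eq:split}
\ip{a_i,x^*-x}=\ip{c,x^*-x}+\ip{y_i-c,x^*}-\ip{y_i-c,x}-\ip{\xi_i,x^*}+\ip{\xi_i,x}.
\end{equation}
Modulo $x_j^2=1$,
\[
\tfrac12(c_jx_j+\zeta)(1-x_jx_j^*)^2=\zeta(1-x_jx^*_j)-c_j(x^*_j-x_j).
\]
So (P1) and \eqref{eq:coef} give $\nu_i(\ip{c,x^*-x})\le2\zeta p_i$.

Let $f_i$ be any one of the last four terms of \eqref{eq:split}, with its sign. We claim that $\sum_{i\in\cC}\nu_i(f_i^{2t})\le A\zeta^{3t}$. For the first two this follows from (P5) at $z=x^*$ and from (P4), since the omitted summands are nonnegative. For the third, the sum is at most $\Phi(x^*)$, because $p_i\le1$. For the fourth, it is at most $\mu(\Phi)$, by (P2) with $f=\ip{\xi_i,x}^t$. Both $\Phi(x^*)$ and $\mu(\Phi)$ are at most $\cn{\Phi}$, which proves the claim. By \eqref{eq:young},
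\[
\sum_{i\in\cC}\nu_i(f_i)\le\zeta S+A\zeta^{t+1}\le2\zeta S.
\]
Adding the five terms gives $\sum_{i\in\cC}\nu_i(\ip{a_i,x^*-x})\le10\zeta S$. Terms with $p_i=0$ vanish by \eqref{eq:coef}. Hence, for some $i\in\cC$ with $p_i>0$, the vector $\bar x=\nu_i(x)/p_i\in[-1,1]^d$ satisfies $\ip{a_i,x^*-\bar x}\le10\zeta$.

Let $w=|W\cap P|/d$. Since $a_{ij}(x_j^*-\bar x_j)=a_{ij}x^*_j\,|x^*_j-\bar x_j|$, Assumption~\ref{ass:sign} gives
\[
\ip{a_i,x^*-\bar x}\ge\gamma\avg_P|x^*-\bar x|-4\gamma w\ge\gamma\dist_P(\sign\bar x,x^*)-4\gamma w.
\]
Thus $\err(P)\le10\eta+4w$. The two failure events add at most $2\eta$ to the expectation.
\end{proof}

\subsection{Merging and Pruning}\label{sec:prune}

The next two subsections use only the following property of the panel lists.

\begin{definition}[Accurate Lists]
Fix $\omega:[m]\to[0,\infty)$ in advance, and suppose that a collection of panels is then drawn at random. Their lists are \emph{$(N,\omega)$-accurate} if each has size at most $N$ and, conditionally on the random choices that produced the panels, $\E[\err(P)]\le\avg_P\omega$ for each panel $P$.
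\end{definition}

The lists may depend on all the panels and on one another. They do not depend on the coins that the decoder tosses after the ratings are collected.

\begin{proposition}[Pruning]\label{prop:prune}
Let $N\ge2$, $\eta\in(0,1/4]$ and $k\ge2\eta^{-2}\ln N$. Let $G$ be a set of at least $k$ items. One can draw $\poly(|G|,N,1/\eta)$ panels inside $G$ so that the following holds. From any $(N,\omega)$-accurate lists, a decoder running in time $\poly(|G|,N,1/\eta)$ computes a list $\cL_G$ of size at most $N$ with
\[
\E[\err(G)]\le O(\log|G|)\cdot(\eta+\avg_G\omega).
\]
\end{proposition}

For a nonempty family $\cM\subseteq\{\pm1\}^V$ and a set $P\subseteq V$, define
\[
\dev(\cM,P)=\max_{x\in\cM}|\dist_P(x,x^*)-\dist_V(x,x^*)|.
\]
The next lemma, proved in Appendix~\ref{app:dev}, controls this quantity even when $\cM$ is chosen after the panels.

\begin{lemma}[No Short List Misleads Many Panels]\label{lem:dev}
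Let $N,\eta,k$ be as above, let $|V|\ge k$, and let $J=\lceil|V|N^2/\eta^2\rceil$. If $P_1,\dots,P_J$ are independent uniformly random $k$-subsets of $V$, then
\[
\E\Big[\max_{|\cM|\le N^2}\ \frac1J\sum_{s=1}^J\dev(\cM,P_s)\Big]\le2\eta.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:prune}]
Build a binary tree with root $G$ by splitting each set of at least $2k$ items into two halves whose sizes differ by at most one. Each leaf is a panel. For each internal node $V$, draw panels $P_1,\dots,P_J$ as in Lemma~\ref{lem:dev}.

The decoder works from the leaves upward. At a node $V$ with children $V_1,V_2$, it forms the family of concatenations $\cM=\cL_{V_1}\times\cL_{V_2}$. It picks $P$ uniformly from $P_1,\dots,P_J$. For each $y\in\cL_P$, it puts into $\cL_V$ one $x\in\cM$ minimizing $\dist_P(x,y)$. Thus $|\cL_V|\le N$ and $|\cM|\le N^2$ at every node.

Let $x^\circ\in\cM$ be closest to $x^*$ on $V$, let $y\in\cL_P$ be closest to $x^*$ on $P$, and let $\hat x$ be the candidate kept by $y$. By the triangle inequality,
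\[
\dist_P(\hat x,x^*)\le\dist_P(\hat x,y)+\err(P)\le\dist_P(x^\circ,y)+\err(P)\le\dist_P(x^\circ,x^*)+2\err(P).
\]
Passing from $P$ to $V$ at both ends gives
\[
\err(V)\le\frac{|V_1|}{|V|}\err(V_1)+\frac{|V_2|}{|V|}\err(V_2)+2\err(P)+2\dev(\cM,P).
\]
The index of $P$ is independent of the panels, of their lists and of $\cM$. So $\E[\dev(\cM,P)]\le2\eta$ by Lemma~\ref{lem:dev}. Also $\E[\err(P)]\le\avg_V\omega$, since each $P_s$ is a uniform subset of $V$. At a leaf, $\E[\err(V)]\le\avg_V\omega$. Unrolling the recursion,
\[
\E[\err(G)]\le\sum_{\text{nodes }V}\frac{|V|}{|G|}\,(2\avg_V\omega+4\eta).
\]
Each item lies in $O(\log|G|)$ nodes, and the bound follows.
\end{proof}

\subsection{Extension to All Items}\label{sec:lift}

We now replace the factor $\log|G|$ by one that does not depend on the number of items.

\begin{proposition}[From Panels to All Items]\label{prop:lift}
Let $N\ge2$, $\eta\in(0,1/4]$ and $2\eta^{-2}\ln N\le k\le\min(N,m)$. One can draw $m\poly(N/\eta)$ panels so that the following holds. From any $(N,\omega)$-accurate lists with $\avg_{[m]}\omega\le\eta$, a decoder computes a list of at most $N$ vectors in $\{\pm1\}^m$ such that, with probability at least $0.98$,
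\[
\err([m])\le O(\eta\log(N/\eta)).
\]
Drawing the panels and decoding take expected time $m\log m\cdot\poly(N/\eta)$.
\end{proposition}

The proof rests on the fact that neighborhoods in an expander sample all vectors of a low-dimensional subspace at once. See Appendix~\ref{app:sub} for the proof of this lemma.

\begin{lemma}[Subspace Sampling]\label{lem:sub}
Consider a $\lambda$-expander on $[m]$ with $\lambda\le\eta^2R^{-3/2}$, and a subspace $U\subseteq\R^m$ of dimension at most $R$. Let $\phi_U(g)=\sup\{\avg_{G_g}|u|:u\in U,\ \|u\|\le1\}$. Then $\|\phi_U\|\le1+3\eta$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Let $R=\lceil16N/\eta^2\rceil$, and let $D$ be the least even integer that is at least $C_0^2R^3/\eta^4$. Note that $k\le D\le\poly(N/\eta)$. If $m<D^3$, apply Proposition~\ref{prop:prune} with $G=[m]$, followed by Markov's inequality.

Otherwise, draw a $D$-regular graph as in Fact~\ref{fact:graph}, and apply Proposition~\ref{prop:prune} to every neighborhood $G_g$. Let $\bar e=\avg_g\err(G_g)$. By regularity $\avg_g\avg_{G_g}\omega\le\eta$, so $\E[\bar e]=O(\eta\log D)$.

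Write the list of $G_g$ as $y_{g,1},\dots,y_{g,N}$, repeating entries if necessary. Let $v_{g,s}\in\R^m$ equal $\frac mDy_{g,s}$ on $G_g$ and zero elsewhere, so that $\ip{v_{g,s},u}=\avg_{G_g}(y_{g,s}u)$. Define $M:\R^{m}\to\R^{[m]\times[N]}$ by $(Mu)_{g,s}=\ip{v_{g,s},u}$, with normalized norms on both sides. This matrix has $mND$ nonzero entries. The decoder applies Fact~\ref{fact:svd} to get a subspace $U$ with projection $\Pi$. It picks $g$ uniformly at random and outputs
\[
\{\sign(\Pi v_{g,s}):s\in[N]\}.
\]

Let $\mathcal E$ be the event that the conclusions of Facts~\ref{fact:graph} and~\ref{fact:svd} hold. It has probability at least $0.99-1/m$. Assume $\mathcal E$, so that Lemma~\ref{lem:sub} applies. The projection of $v_{g,s}$ onto any subspace $U'$ has norm at most $\phi_{U'}(g)$. Taking $U'$ to be the span of the top $R$ right singular vectors of $M$, we obtain
\[
\sum_{i\le R}\sigma_i^2\le\|\phi_{U'}\|^2\le4.
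\]
Hence $\sigma_{R+1}\le2/\sqrt R$ and $\|M(I-\Pi)\|_{\mathrm{op}}\le4/\sqrt R$. Let $\Delta(g)=\max_s|\ip{v_{g,s},(I-\Pi)x^*}|$. Then
\[
\avg_g\Delta(g)\le\sqrt N\,\|M(I-\Pi)x^*\|\le4\sqrt{N/R}\le\eta.
\]

For each $g$, let $v_g$ be the vector $v_{g,s}$ that comes from the best entry of its list. Then $\ip{v_g,x^*}=1-2\err(G_g)$, and
\begin{align*}
\dist_{[m]}(\sign(\Pi v_g),x^*)\le\|\Pi v_g-x^*\|^2
&=\|\Pi v_g\|^2-2\ip{v_g,\Pi x^*}+1\\
&\le\phi_U(g)^2-1+4\err(G_g)+2\Delta(g).
\end{align*}
By Lemma~\ref{lem:sub}, the right side averages to at most $4\bar e+11\eta$ over $g$. Therefore $\E[\err([m])\mathbf 1_{\mathcal E}]=O(\eta\log D)$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Putting Things Together}\label{sec:together}

Algorithm~\ref{alg:main} combines the three parts. For a small absolute constant $c_1>0$, it uses the parameters
\[
\eta=\frac1{\lceil\ell/(c_1\beta\eps)\rceil},\qquad\gamma=\frac{\eps\eta}{64L},\qquad\zeta=\gamma\eta,\qquad\alpha'=\frac{\alpha\zeta}{3}.
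\]
It also uses a grid $\Gamma\subseteq[-2,3]$ of at most $3/\zeta$ points that comes within $\zeta$ of every point of that interval.

\begin{algorithm}[ht]
\caption{Crowdsourcing with Small Batches}\label{alg:main}
\begin{algorithmic}[1]
\State Define $t,k,N$ as in Section~\ref{sec:panel}, with $\alpha'$ in place of $\alpha$.
\State Draw the panels of Proposition~\ref{prop:lift}, with $16\eta$ in place of $\eta$.
\State Give the panels disjoint random sets of $N$ workers, and collect all ratings.
\For{$\tau\in\Gamma$}
  \State Convert each original rating $y$ to $(y-\tau)/3$.
  \State Decode the panels (Proposition~\ref{prop:panel}) and combine their lists (Proposition~\ref{prop:lift}).
\EndFor
\State Let $\cL$ be the union of the resulting lists.
\State For $u,u'\in\cL$, let $T(u,u')$ be a set of $\beta m$ items with the largest values of $u_j+u'_j$.
\State Have the manager rate $k_0=O(\ell/(\beta\eps^2))$ distinct random items.
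\State \Return the set $T(u,u')$ on which her ratings have the largest sum.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\zeta=\Theta(\beta^2\eps^3/(L\ell^2))$ and $t=O(\ell)$. So the load is less than $2k=O(t\zeta^{-3})$, which is at most $K\le m$ when $C$ is large. By \eqref{eq:sizes}, $N$ and $|\cL|$ are at most $(L/\alpha\beta\eps)^{O(1)}$. This gives the bounds on the number of workers and on the time. When $c$ is small, we also have $\eps_0\le L\zeta$.

\emph{Two thresholds.} Let $\theta=\min_{j\in T^*}q_j$. Split $(\theta,\theta+\eps/8]$ into $1/\eta$ intervals of equal length. One of them contains the qualities of at most $\eta m$ items. Let $\theta_+$ be its midpoint. Define $\theta_-$ in the same way from $(\theta-\eps/8,\theta]$. Let $x^\pm_j=1$ if $q_j>\theta_\pm$, and $x^\pm_j=-1$ otherwise.

Fix one of the two thresholds, call it $\vartheta$, and call its sign vector $x^*$. Let $W$ be the set of items whose qualities lie in its interval. Then $|q_j-\vartheta|\ge\eps\eta/16=4L\gamma$ for $j\notin W$.

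\emph{Verifying Assumption~\ref{ass:sign}.} Fix a reliable worker $i$, and put $b_j=a_{ij}-(q_j-\vartheta)/L\in[-2,3]$. Assumption~\ref{ass:mono} gives $b_j\ge b_{j'}-\zeta$ whenever $q_j>\vartheta\ge q_{j'}$. Let $\tau_i=\min\{b_j:q_j>\vartheta\}$, or $\tau_i=\max_jb_j$ if this set is empty. Then, for every $j$,
\[
x^*_j(a_{ij}-\tau_i)\ge|q_j-\vartheta|/L-\zeta.
\]
Some $\tau\in\Gamma$ is within $\zeta$ of $\tau_i$ for at least $\alpha'n$ reliable workers. This set of workers does not depend on the assignment. For each of them,
\[
x^*_j\cdot\frac{a_{ij}-\tau}3\ge\frac{|q_j-\vartheta|/L-2\zeta}{3}.
\]
The right side is always at least $-\zeta$, and it is at least $\gamma$ for $j\notin W$. So, for this $\tau$, the converted ratings satisfy Assumption~\ref{ass:sign} with $\alpha'$ in place of $\alpha$.

\emph{Decoding.} By Proposition~\ref{prop:panel}, the panel lists are $(N,\omega)$-accurate for $\omega=12\eta+4\cdot\mathbf 1_W$, whose average is at most $16\eta$. By \eqref{eq:sizes}, $k\le N$ and $\ln N\le20t/\zeta$, so $k\ge2(16\eta)^{-2}\ln N$. Proposition~\ref{prop:lift} therefore applies. Its error is
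\[
O(\eta\log(N/\eta))=O\big(\eta\,(\ell+\log(1/c_1))\big)\le\beta\eps/8
\]
when $c_1$ is small. Thus, with probability at least $0.96$, the list $\cL$ contains $u^+$ and $u^-$ within distance $\beta\eps/8$ of $x^+$ and $x^-$, respectively.

\emph{A good set.} Let $T=T(u^+,u^-)$ and $s^*=x^++x^-$. The vector $u^++u^-$ differs from $s^*$ on a set $B$ of at most $\beta\eps m/4$ items. Match $T^*\setminus T$ with $T\setminus T^*$ arbitrarily. Consider a matched pair $j\in T^*$, $j'\in T$ that avoids $B$. The choice of $T$ gives $s^*_{j'}\ge s^*_j$, while $q_j\ge\theta\ge q_{j'}$ gives $s^*_j\ge0\ge s^*_{j'}$. So both values are zero. Both qualities then lie in $(\theta_-,\theta_+]$, and $q_j-q_{j'}\le\eps/4$. At most $|B|$ pairs meet $B$. Hence $T$ has error at most $\eps/4+|B|/(\beta m)\le\eps/2$.

\emph{Selection.} For a fixed candidate set, the sum of the manager's ratings on it, divided by $\beta k_0$, is an unbiased estimate of its average quality. It is an average of $k_0$ terms in $[0,1/\beta]$, each with second moment at most $1/\beta$. By Bernstein's inequality, $k_0=O(\log(2|\cL|)/(\beta\eps^2))$ ratings make all $|\cL|^2$ estimates accurate to $\eps/4$ with probability at least $0.99$. The returned set then has error at most $\eps$.
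\end{proof}

\appendix
\section*{Appendix}

\section{Moments of a Batch Average}\label{app:mz}

\begin{proof}[Proof of Lemma~\ref{lem:mz}]
Let $Z_i$ be the polynomial
\[
Z_i(z)=\ip{\xi_i,z}^{2t}=d^{-2t}\sum_{j_1,\dots,j_{2t}}\ \prod_{s=1}^{2t}\xi_{ij_s}z_{j_s}.
\]
A term in which some index occurs exactly once has mean zero. Every other term uses at most $t$ distinct indices, so there are at most $\binom dtt^{2t}\le(edt)^t$ such terms. Each product of entries of $\xi_i$ has absolute value at most $4^t$. Hence $\cn{\E Z_i}\le(4et/d)^t$.

The coefficient vectors of the $Z_i$ are independent, and each has Euclidean length at most $\cn{Z_i}\le4^t$. They have at most $\binom{d+2t}{2t}\le(ed/t)^{2t}$ coordinates. By Cauchy--Schwarz,
\[
\E\Big\lVert\frac1A\sum_i(Z_i-\E Z_i)\Big\rVert_{\mathrm{coef}}
\le\frac{(ed/t)^t\,4^t}{\sqrt A}
=\Big(\frac{4et}d\Big)^t\frac{(d/t)^{2t}}{\sqrt A}
\le\zeta\Big(\frac{4et}d\Big)^t,
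\]
where we used $d/t\le\zeta^{-4}$ and $\sqrt A\ge\zeta^{-9t}$. By Markov's inequality, with probability at least $1-\zeta$,
\[
\cn{\Phi}\le2A(4et/d)^t\le A(25t/d)^t\le A\zeta^{3t}.\qedhere
\]
\end{proof}

\section{Uniform Deviation Bound for Pruning}\label{app:dev}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
We use the following consequence of Hoeffding's bound twice. Consider $Q$ random variables, each an average of $s$ values in $[0,1]$ that are independent or sampled without replacement. Then the expected maximum of their absolute deviations from their means is at most $\sqrt{\ln(2Q)/(2s)}$.

First fix $\cM$. Since $\dist_{P_s}(x,x^*)$ has mean $\dist_V(x,x^*)$, we get
\[
\E[\dev(\cM,P_s)]\le\sqrt{\ln(2N^2)/(2k)}\le\eta.
\]
Next, for fixed $\cM$, the values $\dev(\cM,P_s)$ are independent and lie in $[0,1]$. There are at most $2^{|V|N^2}$ families $\cM$. So the expectation in the lemma is at most
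\[
\eta+\sqrt{(|V|N^2+1)\ln 2/(2J)}\le2\eta.\qedhere
\]
\end{proof}

\section{Sampling a Subspace with an Expander}\label{app:sub}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Fix an orthonormal basis of $U$. Let $X_j$ be the vector of values that the basis takes at item $j$, and let $|X_j|$ be its ordinary Euclidean length. Then $\avg_jX_jX_j^\top=I$ and $\avg_j|X_j|^2\le R$. Put $b=R/\eta$ and
\[
Q(j)=X_jX_j^\top\,\mathbf 1\{|X_j|\le b\},\qquad h(j)=|X_j|\,\mathbf 1\{|X_j|>b\}.
\]
Every $u\in U$ with $\|u\|\le1$ has the form $u_j=w^\top X_j$ with $|w|\le1$. Split $G_g$ according to whether $|X_j|\le b$, and apply Cauchy--Schwarz to the first part. This gives
\[
\phi_U(g)\le\|(\sA Q)(g)\|_{\mathrm{op}}^{1/2}+(\sA h)(g).
\]
Let $\bar Q=\avg_jQ(j)$, so that $0\preceq\bar Q\preceq I$. Applying the expansion property to each entry of $Q$,
\[
\avg_g\|(\sA Q)(g)-\bar Q\|_F^2\le\lambda^2\avg_j\|Q(j)\|_F^2\le\lambda^2b^2R\le\eta^2.
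\]
Hence $\avg_g\|(\sA Q)(g)\|_{\mathrm{op}}\le1+\eta$. For the second term,
\[
\|\sA h\|\le\avg_jh(j)+\lambda\|h\|\le R/b+\lambda\sqrt R\le2\eta.
\]
By the triangle inequality, $\|\phi_U\|\le\sqrt{1+\eta}+2\eta\le1+3\eta$.
\end{proof}

\section{Binary Labels}\label{app:binary}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
In both parts we construct, with probability at least $0.98$, a list of at most $N$ vectors of which one is within distance $\delta/4$ of $x^*$. The manager then verifies $O(\log N/\delta)$ random labels and returns the vector with the fewest mistakes on them. By Chernoff bounds, with probability at least $0.99$ the good vector has empirical error at most $\delta/2$, and every vector at distance more than $\delta$ has empirical error more than $\delta/2$.

(a) Assumption~\ref{ass:sign} holds with $\gamma=1-2p$ and $W=\emptyset$. Take $\eta=c_1\delta/\ell$ for a small constant $c_1$. Combine Propositions~\ref{prop:panel} and~\ref{prop:lift} as in the proof of Theorem~\ref{thm:main}. The load is $O(t/(\gamma\eta)^3)=O(\ell^4/(\gamma\delta)^3)$, the list size is $N=(1/\alpha\gamma\delta)^{O(1)}$, and the error is $O(\eta\log(N/\eta))\le\delta/4$.

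(b) We replace Proposition~\ref{prop:panel} by the forbidden-pattern and VC-dimension argument of \cite{MV18}, applied inside each panel. Put
\[
\eta=\frac{c_1\delta}{r\ln(2r/\delta)},\qquad k=\lceil(4r/\eta^2)^2\rceil,\qquad N=(2k)^r.
\]
Since $\ln(2k)\le2\sqrt k$, we have $2\eta^{-2}\ln N\le k\le N$. Also $k\le m$ when $C$ is large. Draw the panels of Proposition~\ref{prop:lift}. Give each $r$-subset of each panel its own $O(2^r\kappa^{-2}\log(N/\eta))$ random workers.

For each such subset, \emph{forbid} the least frequent of the $2^r$ possible answers. Its frequency is at most $2^{-r}$. A random worker is reliable and entirely correct with probability at least $\alpha(1-p)^r\ge(1+\kappa)2^{-r}$. A panel has at most $N$ subsets of size $r$. By a Chernoff bound and a union bound, with probability at least $1-\eta$ no correct answer is forbidden in a given panel.

Let $\cL_P$ be the set of labelings of $P$ that contain no forbidden answer, or one arbitrary labeling if there are none. This family shatters no $r$-set, so it has at most $N$ elements by the Sauer--Shelah lemma. The same bound holds for each prefix of $P$, using the constraints inside that prefix. Hence $\cL_P$ can be enumerated one item at a time, in time $k^{O(r)}$.

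These lists are $(N,\omega)$-accurate for the constant function $\omega=\eta$. Proposition~\ref{prop:lift} gives error $O(\eta r\log(r/\eta))$, which is at most $\delta/4$ when $c_1$ is small. Since $N/\eta=(r/\delta)^{O(r)}$, the bounds on workers, time and verified labels follow.
\end{proof}

\end{document}
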